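# A Cube Law for the Learnability of Shuffle Ideals

Claude

*Autonomous unpublished manuscript*

**Abstract**

The shuffle ideal generated by a set of strings consists of the strings having one of them as a subsequence. Even with one generator, these languages are cryptographically hard to PAC learn. We determine how large a margin restores distribution-free learnability. Define the similarity of two strings as the length of a longest common subsequence divided by the geometric mean of their lengths. Suppose that each positive example has similarity at least $\alpha$ to some generator, and each negative example has similarity at most $\beta$ to all of them. If $\beta<\alpha^3$, we learn in time polynomial in the example length, the number of generators and $1/(\alpha^3-\beta)$, from a sample whose size is independent of the string lengths and the alphabet. Positive examples need not contain a generator in full, and the method extends to piecewise-testable languages. If $\beta>\alpha^3$, learning a single shuffle ideal over an alphabet of constant size is as hard, up to quasi-polynomial reductions, as learning arbitrary deterministic finite automata.

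**Keywords:** PAC learning, shuffle ideals, piecewise-testable languages, margins, longest common subsequence, interactive proofs

## 1. Introduction

Deterministic finite automata (DFAs) cannot be efficiently learned from random examples unless standard cryptosystems can be broken (Kearns and Valiant, 1994). This has directed attention to simpler families of regular languages. Among the simplest are the shuffle ideals, the languages closed under insertion of symbols. Each is generated by finitely many strings (Higman, 1952), and their Boolean combinations are the piecewise-testable languages (Simon, 1975).

Angluin et al. (2013) showed that an ideal with one generator is learnable under the uniform distribution but cryptographically hard under general distributions. They asked whether it is as hard to learn as a DFA. Chen (2014) extended their algorithm to other restricted distributions, and Mousawi et al. (2026) studied learning with queries. Lohrey (2026) proved that the subsequence relation is hard for $\mathrm{NC}^1$ even over two letters.

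Instead of restricting the distribution or adding queries, one may assume a margin. Kontorovich et al. (2008) did so for piecewise-testable languages, measuring the margin in the feature space of a kernel. We measure it on the strings themselves, by how much of a generator an example contains. The hard instances of Angluin et al. (2013) have almost no margin in this sense: a negative example contains the whole generator except for some final delimiters. What happens when negative examples are far from containing it?

The answer is a sharp threshold. Let
$$\operatorname{sim}(u,x)=\frac{\operatorname{lcs}(u,x)}{\sqrt{|u|\,|x|}},$$
where $\operatorname{lcs}$ is the length of a longest common subsequence. Suppose positive examples have similarity at least $\alpha$ to a generator, and negative examples at most $\beta$. For $\beta<\alpha^3$, learning is efficient under every distribution, and the sample size does not grow with the length of the strings. For $\beta>\alpha^3$, the sample size must grow, and the problem becomes as hard as learning DFAs, up to quasi-polynomial reductions.

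For comparison, the usual way to learn with a similarity is to compare new strings with stored examples (Balcan et al., 2008). When all strings have equal length, the triangle inequality shows that two positive examples of one generator have similarity at least $2\alpha-1$, while a positive and a negative example have similarity at most $\beta+1-\alpha$. This suffices for $\beta<3\alpha-2$, and gives nothing for $\alpha\le 2/3$. Our algorithm goes further by using negative examples to reweight the positions of a positive one.

The closest precedents for the negative result are the reductions of Abboud and Rubinstein (2018) and Chen et al. (2019), who encode interactive proofs as longest common subsequence problems. They obtain large multiplicative gaps, but do not keep the similarity of accepted pairs bounded away from zero. We need exact containment, a prescribed constant length ratio, and the optimal gap for that ratio. We therefore encode the prover's messages by shifts, whose low cost in edit distance was exploited by Khot and Naor (2006) and Andoni et al. (2010).

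Section 3 gives the algorithm for $\beta<\alpha^3$ (Theorem 6) and extends it to Boolean combinations and arbitrary label noise (Theorem 7). Section 4 gives the reduction from DFAs for $\beta>\alpha^3$ (Theorem 8). Section 5 derives the resulting limitations on learning (Theorems 11 and 12).

## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$, and $u\sqsubseteq x$ if $u$ is a subsequence of $x$. For a set $F$ of positions of a string $p$, the subsequence at those positions is $p_F$. The *shuffle ideal* of $u$ is $\text{Ш}(u)=\{x: u\sqsubseteq x\}$, and the ideal generated by $u_1,\dots,u_k$ is the union of the $\text{Ш}(u_r)$. Similarity to the empty string is defined to be $0$. Note that $\operatorname{sim}(u,x)\le1$ always, and that $\operatorname{sim}(u,x)=\sqrt{|u|/|x|}$ when $u\sqsubseteq x$.

Let $0\le\beta<\alpha\le1$. A labeled example $x$ is *$(\alpha,\beta)$-separated* by $u_1,\dots,u_k$ if

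- it is positive and $\operatorname{sim}(u_r,x)\ge\alpha$ for some $r$, or
- it is negative and $\operatorname{sim}(u_r,x)\le\beta$ for every $r$.

A sample or distribution is separated if all its examples are. We use the PAC model (Kearns and Vazirani, 1994). The learner receives independent examples from an unknown distribution separated by unknown generators. With probability $1-\delta$, it must output a hypothesis of error at most $\varepsilon$, which need not be a shuffle ideal.

Our algorithms assume only separation, so positive examples may have suffered adversarial deletions. Our hard distributions are labeled exactly by an ideal $\text{Ш}(u)$.

We need two elementary lemmas. The first is the usual dynamic program for longest common subsequences, with a weight attached to each match. The second uses the greedy codes of Schulman and Zuckerman (1999).

**Lemma 1** *Given strings $p,x$ and nonnegative weights on the positions of $p$, a set $F$ of maximum weight subject to $p_F\sqsubseteq x$ can be found with $O(|p||x|)$ arithmetic operations.*

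**Lemma 2** *For every $0<\theta<1$ there is an alphabet $\Sigma$ with the following property. For any alphabet $\Gamma$, one can construct in time polynomial in $|\Gamma|$ a map $c:\Gamma\to\Sigma^\ell$, with $\ell=O(\log|\Gamma|)$, whose extension to strings satisfies*
$$\operatorname{lcs}(c(U),c(X))\le \ell\operatorname{lcs}(U,X)+\theta\ell(|U|+|X|).$$

**Proof** Take $|\Sigma|^\theta\ge8$ and $\ell=\lceil\log_2|\Gamma|\rceil+1$. At most $4^\ell|\Sigma|^{\ell-\theta\ell}\le 2^{-\ell}|\Sigma|^\ell$ strings of length $\ell$ share a subsequence of length $\lceil\theta\ell\rceil$ with a given one. Greedy search therefore finds $|\Gamma|$ codewords with pairwise $\operatorname{lcs}$ below $\theta\ell$.

Fix a common subsequence of $c(U)$ and $c(X)$. Join a position of $U$ to a position of $X$ if some symbols of their codewords are matched. The edges do not cross, so there are at most $|U|+|X|$ of them. An edge between different letters carries at most $\theta\ell$ matches. Any matching among the edges between equal letters is a common subsequence of $U$ and $X$. By König's theorem these edges are covered by at most $\operatorname{lcs}(U,X)$ positions, each carrying at most $\ell$ matches. ■

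## 3. Efficient Learning Below the Threshold

Throughout this section $\Delta=\alpha^3-\beta>0$ and $\sigma=\Delta/2$. The learner builds tests that reject every negative example in the sample. We show that one of them accepts a noticeable fraction of the positive examples.

### 3.1 Constructing the Tests

Fix a positive example $p$, of length $n$. On $\mathbb R^n$ we use the normalized inner product $\langle a,b\rangle=\frac1n\sum_i a_ib_i$ and its norm.

For nonempty $x$, let $\rho(x)$ be a rational number, obtained by a fixed rounding rule, with
$$(1-\sigma/8)\sqrt{n/|x|}\le\rho(x)\le\sqrt{n/|x|}.$$
The rounding serves only to keep the arithmetic rational. A *trace* of $x$ is a vector $v=\rho(x)\mathbb 1_F$ with $p_F\sqsubseteq x$. The empty string has only the zero trace. Since $|F|\le|x|$, every trace has $\|v\|\le1$. For weights $w\in\mathbb R^n_{\ge0}$, put
$$\operatorname{score}_w(x)=\max\{\langle w,v\rangle: v\text{ is a trace of }x\}.$$
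This is computable by Lemma 1. The *test* $(p,w)$ accepts $x$ if $\operatorname{score}_w(x)>1+\sigma/2$.

The procedure $\mathrm{Refine}(p)$ maintains a vector $z$, initially zero, and weights
$$w_i=\frac1{z_i+\sigma}.$$
While some negative example $x$ in the sample is accepted, it takes a trace $v$ attaining $\operatorname{score}_w(x)$, breaking ties by a fixed rule, and sets
$$z\leftarrow(1-\eta)z+\eta v,\qquad \eta=\sigma^3/4.$$
When no negative example is accepted, it returns the current test.

Thus positions of $p$ that negative examples can easily match lose weight. The procedure is the method of Frank and Wolfe (1956) applied to a sum of logarithms. Reciprocal weights arise from this objective as they do in the theory of antiblocking pairs (Csiszár et al., 1990).

**Lemma 3** *$\mathrm{Refine}(p)$ stops after at most $16/\sigma^5$ updates.*

**Proof** The vector $z$ is always a convex combination of traces and zero, so $z\ge0$ and $\|z\|\le1$. Hence
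$$\Phi(z)=\frac1n\sum_i\ln(z_i+\sigma)$$
lies between $\ln\sigma$ and $\ln(1+\sigma)$, an interval of length at most $1/\sigma$.

The second derivative of $\ln(t+\sigma)$ is at least $-1/\sigma^2$ for $t\ge0$. At an update we have $\langle w,v\rangle>1+\sigma/2$ and $\langle w,z\rangle\le1$. Also $\|v-z\|^2\le2$, since both vectors are nonnegative. Therefore $\Phi$ increases by at least
$$\eta\langle w,v-z\rangle-\frac{\eta^2\|v-z\|^2}{2\sigma^2}\ \ge\ \frac{\eta\sigma}2-\frac{\eta^2}{\sigma^2}=\frac{\sigma^4}{16}.$$
The bound follows. ■

### 3.2 Analyzing the Tests

The next lemma is the source of the cube. Its computation resembles the inequality of Blakley and Roy (1965) for walks of length three.

**Lemma 4** *Suppose every negative example in the sample has similarity at most $\beta$ to $u$. Let $P$ be a nonempty multiset of strings with similarity at least $\alpha$ to $u$. Then for some $p\in P$, the test returned by $\mathrm{Refine}(p)$ accepts at least a fraction $\sigma^2/4$ of $P$.*

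**Proof** Let $L=|u|$, and let $\mathbf E$ denote the average over $P$. For each $x\in P$, fix a longest common subsequence of $u$ and $x$, and let $A_x\subseteq[L]$ be its positions in $u$. Define
$$d_i=\mathbf E_x\Big[\mathbb 1_{\{i\in A_x\}}\sqrt{L/|x|}\Big].$$
Then $\frac1L\sum_i d_i=\mathbf E_x\operatorname{sim}(u,x)\ge\alpha$. By convexity,
$$\mathbf E_p\Bigg[\frac{\sum_{i\in A_p}\sqrt{d_i}}{\sqrt{L|p|}}\Bigg]=\frac1L\sum_i d_i^{3/2}\ge\alpha^{3/2}.$$
We may therefore choose $p\in P$, of length $n$, with
$$\Big(\sum_{i\in A_p}\sqrt{d_i}\Big)^2\ge\alpha^3Ln.\tag{1}$$
For $i\in A_p$, let $\pi(i)$ be the matching position of $p$. Let $z$ and $w$ be the final vectors of $\mathrm{Refine}(p)$.

Consider a trace $v=\rho(x)\mathbb 1_F$ of a negative example $x$. The positions $i\in A_p$ with $\pi(i)\in F$ spell a common subsequence of $u$ and $x$, so there are at most $\beta\sqrt{L|x|}$ of them. Thus $\sum_{i\in A_p}v_{\pi(i)}\le\beta\sqrt{Ln}$. The same bound holds for the convex combination $z$. Since $|A_p|\le\sqrt{Ln}$,
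$$\sum_{i\in A_p}\frac1{w_{\pi(i)}}\le(\beta+\sigma)\sqrt{Ln}.\tag{2}$$
By (1), (2) and the Cauchy–Schwarz inequality,
$$\frac1{\sqrt{Ln}}\sum_{i\in A_p}d_iw_{\pi(i)}\ \ge\ \frac{\alpha^3}{\beta+\sigma}=\frac{\alpha^3}{\alpha^3-\sigma}\ \ge\ 1+\sigma.\tag{3}$$

For $x\in P$, the positions $\pi(A_p\cap A_x)$ of $p$ spell a subsequence of $x$. Hence
$$\operatorname{score}_w(x)\ge\frac{1-\sigma/8}{\sqrt{n|x|}}\sum_{i\in A_p\cap A_x}w_{\pi(i)}.$$
Averaging over $x$ and applying (3) gives
$$\mathbf E_x\operatorname{score}_w(x)\ge(1-\sigma/8)(1+\sigma)\ge1+3\sigma/4.$$
No score exceeds $\|w\|\le1/\sigma$. If a fraction $f$ of $P$ is accepted, the average score is thus at most $1+\sigma/2+f/\sigma$. It follows that $f\ge\sigma^2/4$. ■

### 3.3 From Tests to PAC Learning

We now cover the positive examples greedily and apply the sample compression argument of Littlestone and Warmuth (1986).

**Lemma 5** *Given $m\ge2$ examples that are $(\alpha,\beta)$-separated by $k$ strings, one can find a consistent disjunction of tests in time polynomial in $1/\Delta$ and the total size of the sample. The disjunction is determined by a list of $D=O(k\Delta^{-7}\log m)$ labeled examples from the sample.*

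**Proof** Run $\mathrm{Refine}(p)$ for every positive example $p$. All resulting tests reject all negative examples. Repeatedly select the test accepting the most positive examples not yet accepted.

At each stage, some generator has similarity at least $\alpha$ to a fraction at least $1/k$ of the remaining positive examples. By Lemma 4, the selected test removes a fraction at least $\sigma^2/(4k)$ of those remaining. So $O(k\sigma^{-2}\log m)$ tests suffice.

For each selected test, list $p$ followed by the negative examples used in its updates. The labels show where each test begins, and repeating the updates recovers its weights. Lemma 3 bounds the length of the list. ■

**Theorem 6** *Let $\Delta=\alpha^3-\beta>0$. Distributions that are $(\alpha,\beta)$-separated by $k$ strings, over any alphabet, are PAC learnable from*
$$\widetilde O\left(\frac{k\Delta^{-7}+\log(1/\delta)}{\varepsilon}\right)$$
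*examples. This number is independent of the string lengths and the alphabet. The running time is polynomial in this number and in the length of the longest example.*

**Proof** Apply Lemma 5 to $m$ examples. There are at most $(m+1)^D$ lists of at most $D$ indices. The hypothesis described by a fixed list is independent of the examples it does not name, of which there are at least $m-D$. The probability that some list describes a consistent hypothesis of error greater than $\varepsilon$ is therefore at most
$$(m+1)^D(1-\varepsilon)^{m-D}.$$
This is below $\delta$ for $m$ of the stated order. ■

For example, suppose the generators have length $L$ and the examples have length $n$. The ideal they generate is then learnable in time polynomial in $k$, $n$ and $1/\gamma$ whenever negative examples share at most $(1-\gamma)L^2/n$ symbols, in order, with each generator. Indeed, we may take $\alpha=\sqrt{L/n}$ and $\beta=(1-\gamma)\alpha^3$, so that $\Delta\ge\gamma n^{-3/2}$.

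### 3.4 Boolean Combinations and Label Noise

A *$k$-pattern concept* consists of strings $u_1,\dots,u_k$ and a Boolean function $g$. It *explains* a labeled example $x$ if no $\operatorname{sim}(u_r,x)$ lies strictly between $\beta$ and $\alpha$, and the label is $g(b_1,\dots,b_k)$, where $b_r=\mathbb 1_{\{\operatorname{sim}(u_r,x)\ge\alpha\}}$. This includes any piecewise-testable language whose $k$ subsequence tests each have margin $(\alpha,\beta)$ on the examples.

For an arbitrary distribution on labeled strings, let $\mathrm{opt}$ be the infimum, over $k$-pattern concepts, of the probability of an unexplained example. Let $n$ bound the example length.

**Theorem 7** *If $\beta<\alpha^3$, error $\mathrm{opt}+\varepsilon$ can be achieved with probability $1-\delta$ in time $f(k,\Delta,\varepsilon,\delta)\operatorname{poly}(n)$, for some function $f$. If some concept explains every example, time $f'(k,\Delta)\operatorname{poly}(n,1/\varepsilon,\log(1/\delta))$ suffices, for some function $f'$.*

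**Proof** Fix a concept within $\varepsilon/4$ of $\mathrm{opt}$. In a large enough sample of size $m$, with probability $1-\delta/2$ it leaves at most a fraction $\mathrm{opt}+\varepsilon/2$ unexplained.

If the explained examples are relabeled by $b_r$, they are separated by $u_r$. By Lemma 5, on these examples $b_r$ agrees with a hypothesis described by $D=O(\Delta^{-7}\log m)$ sample strings, each with a one-bit mark. Enumerate all $k$-tuples of such descriptions and all functions $g$, and return the combination with least empirical error. That error is at most $\mathrm{opt}+\varepsilon/2$.

There are at most $(2m+1)^{kD}2^{2^k}$ combinations. Apply Hoeffding's inequality to each, using the examples that it does not name. With probability $1-\delta/2$, all empirical errors are within
$$\frac{kD}{m}+O\left(\sqrt{\frac{kD\log m+2^k+\log(1/\delta)}m}\right)$$
of the true errors. This is at most $\varepsilon/2$ for some $m$ depending only on $k,\Delta,\varepsilon,\delta$.

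For the second assertion, run this algorithm with constant $\varepsilon$ and $\delta$, and apply boosting (Schapire, 1990). The reweighted distributions still consist of explained examples. ■

## 4. Above the Threshold, One Shuffle Ideal Simulates Any Automaton

We show that the condition $\beta<\alpha^3$ cannot be relaxed, even for one generator that is contained exactly in every positive example.

**Theorem 8** *Let $0<\alpha^3<\beta<\alpha<1$. There are an alphabet $\Sigma$ and a constant $c$ such that, for all sufficiently large $N$, the following holds. There are maps $M\mapsto u(M)\in\Sigma^L$ on binary DFAs with at most $N$ states and $w\mapsto x(w)\in\Sigma^n$ on binary words of length at most $N$, with these properties.*

1. *If $M$ accepts $w$, then $u(M)\sqsubseteq x(w)$ and $\operatorname{sim}(u(M),x(w))\ge\alpha$.*
2. *If $M$ rejects $w$, then $u(M)\not\sqsubseteq x(w)$ and $\operatorname{sim}(u(M),x(w))\le\beta$.*

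*The lengths $L$ and $n$ depend only on $N$, and both maps are computable in time $2^{(\log N)^c}$.*

Fix a rational $\lambda$ with $\beta^{-2/3}<\lambda<\alpha^{-2}$. In particular, $\lambda>1$. We will make $x(w)$ about $\lambda$ times as long as $u(M)$, and ensure that in the rejecting case it contains little more than a fraction $1/\lambda$ of $u(M)$. Let $\theta>0$ be a small constant, to be chosen at the end.

### 4.1 Encoding Messages by Shifts

A *shift game* has $d$ rounds. Round $h$ has a message bound $K_h\ge1$ and a finite ordered set $R_h$ of challenges. Put
$$n_h=\lceil2h^2/\theta\rceil,\qquad S_h=n_hK_h,$$
so that $\sum_h1/n_h<\theta$. We arrange that $|R_h|\ge n_h$ by giving each challenge an extra component in $[n_h]$, which is otherwise ignored. A round described as having no challenge has only this component.

A *position* of depth $h$ is a sequence of triples $(i_t,j_t,r_t)$, for $t\le h$, with
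$$i_t\in[S_t],\qquad j_t\in[S_t+K_t],\qquad r_t\in R_t.$$
The *message* in round $t$ is $j_t-i_t$. The *left view* of a position omits the $j_t$, and the *right view* omits the $i_t$. Positions of depth $d$ are *final*.

For some fixed length $V$, the game assigns to each final left view a *left string* of length $V$, computed from that view and $M$. It assigns to each final right view a *right string* of length $\lambda V$, computed from that view and $w$.

A *strategy* assigns a message in $\{0,\dots,K_h\}$ to each position of depth $h-1$. The game is *complete* on $(M,w)$ if, for some strategy, the left string is a subsequence of the right string at every final position whose messages follow that strategy.

The game is *sound* on $(M,w)$, with errors $p_1,\dots,p_d$, if some positions can be declared *doomed* so that:

- the empty position is doomed;
- from a doomed position of depth $h-1$, for every $i_h$ and $j_h$, all but a fraction $p_h$ of the challenges lead to doomed positions;
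- at a doomed final position, the two strings have $\operatorname{lcs}$ at most $V/\lambda$.

This is a form of round-by-round soundness (Canetti et al., 2019).

To turn a game into two strings, first tag each symbol of a final string with the challenge sequence $(r_1,\dots,r_d)$ of its view. Call the tagged strings $U(a)$ and $X(b)$, where $a$ and $b$ are the views. For views of depth $h-1$, define by concatenation
$$U(a)=\prod_{i=1}^{S_h}\ \prod_{r\in R_h}U(a,i,r),\qquad X(b)=\prod_{j=1}^{S_h+K_h}\ \prod_{r\in R_h}X(b,j,r).$$
Let $U$ and $X$ be the strings of the empty views. Then $U$ depends only on $M$, and $X$ only on $w$.

**Lemma 9** *We have $\lambda\le|X|/|U|\le\lambda e^\theta$. If the game is complete, then $U\sqsubseteq X$. If it is sound, then*
$$\operatorname{lcs}(U,X)\le\Big(\frac1\lambda+2\theta+3\sum_hp_h\Big)|U|.$$

**Proof** The length ratio is $\lambda\prod_h(1+1/n_h)$, which gives the first assertion.

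For completeness, use backward induction over positions following the strategy. If the next message is $t$, embed each $U(a,i,r)$ in $X(b,i+t,r)$. Since $t$ depends on neither $i$ nor $r$, these pieces occur in the correct order.

For soundness, let $L_h$ be the length of $U(a)$ at depth $h$. Let $\mu_h\le1$ be the maximum of $\operatorname{lcs}(U(a),X(b))/L_h$ over doomed positions of that depth, or $0$ if there are none. Thus $\mu_d\le1/\lambda$.

Fix a doomed position of depth $h-1$ and a common subsequence of its two strings. We omit the subscript $h$ from $S$, $K$ and $R$. Because of the tags, a symbol of $U(a,i,r)$ can be matched only within a piece $X(b,j,r)$ with the same $r$. Call $(i,j,r)$ *used* if such a match occurs.

List the used triples in the order of the matching. Both $j$ and the pair $(i,r)$, ordered lexicographically, are nondecreasing, and at each step one of them increases. So at most $S|R|+S+K\le S|R|+2S$ triples are used. Similarly, they involve at most $2S+K\le3S$ pairs $(i,j)$. Consequently at most $3Sp_h|R|$ used triples lead to positions that are not doomed.

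A triple leading to a doomed position carries at most $\mu_hL_h$ matches, and any other carries at most $L_h$. Dividing the total by $L_{h-1}=S|R|L_h$, we obtain
$$\mu_{h-1}\le\mu_h+\frac2{|R|}+3p_h.$$
Summing over $h$ proves the lemma. ■

### 4.2 A Game for Acceptance by an Automaton

**Lemma 10** *There is a shift game that is complete when $M$ accepts $w$, and sound with $\sum_hp_h\le2\theta$ when $M$ rejects $w$. Its parameters depend only on $N$. The numbers $d$, $\log K_h$, $\log|R_h|$ and $\log V$ are polylogarithmic in $N$. Its final strings are computable in quasi-polynomial time, over an alphabet of quasi-polynomial size that depends only on $N$.*

**Proof** The game has three phases. The first reduces acceptance to a small circuit. The second reduces the circuit to a relation of constant size. The third turns that relation into containment of boxes.

*First phase.* We use the sum-check protocol (Lund et al., 1992) for matrix powering (Goldwasser et al., 2015), with the input divided between two parties as by Aaronson and Wigderson (2009).

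Let $\ell=\lceil\log_2(N+2)\rceil$, and pad $w$ with blanks to length $2^\ell$. Modify $M$ so that the first blank sends it to an accepting or a rejecting sink, and give the start state and accepting sink fixed numbers. A configuration consists of a state and an input position modulo $2^\ell$. It is encoded by $\kappa=2\ell$ bits.

Put $d_1=\ell(\kappa+1)$. Let $\mathbb F$ be a prime field of order $\Theta(\kappa d_1/\theta)$, and at least $4\kappa d_1/\theta$. For each of the three input symbols $s$, let $A_s(y,y')$ indicate that reading $s$ takes configuration $y$ to $y'$. Let $B_s(y)$ indicate that the padded word has $s$ at the position of $y$. Extend both to multilinear polynomials over $\mathbb F$, and define
$$P_0(y,y')=\sum_sA_s(y,y')B_s(y),\qquad P_{t+1}(y,y')=\sum_{\xi\in\{0,1\}^\kappa}P_t(y,\xi)P_t(\xi,y').$$
Each $P_t$ has degree at most $2$ in each variable. On Boolean arguments it is the transition matrix for $2^t$ steps. Hence acceptance is equivalent to the claim $P_\ell(y_0,y_1)=1$, for two fixed configurations $y_0,y_1$.

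In this phase $K_h=|\mathbb F|^{4\kappa+1}$. A message, read modulo $K_h$, encodes a univariate polynomial $g$ of degree at most $4\kappa$. A challenge is an element $r\in\mathbb F$. A claim about $P_{t+1}(y,y')$ is reduced to a claim about $P_t$ in $\kappa+1$ rounds.

- In each of the first $\kappa$ rounds, the current claim concerns a sum. The polynomial $g$ purports to be that sum with its first summation variable left free. We check that $g(0)+g(1)$ is the claimed value. The variable is then set to $r$, and $g(r)$ becomes the claimed value of the remaining sum.
- In the last round, the claim concerns a product $P_t(y,\xi)P_t(\xi,y')$. The polynomial $g$ purports to be the restriction of $P_t$ to the line passing through $(y,\xi)$ at $0$ and $(\xi,y')$ at $1$. We check that $g(0)g(1)$ is the claimed value. The new claim is that $P_t$ equals $g(r)$ at the point of the line with parameter $r$.

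When $M$ accepts $w$, sending the correct polynomials passes every check and keeps every claim true.

Declare a position doomed if a check has failed or its current claim is false. If a claim is false and $g$ passes the check, then $g$ is not the correct polynomial, and agrees with it at no more than $4\kappa$ points. The errors in this phase therefore sum to at most $4\kappa d_1/|\mathbb F|\le\theta$.

The last claim concerns $P_0$ at a point determined by the challenges. Let $\mathbf a$ be a bit string encoding the left view and the values of the $A_s$ at that point. Let $\mathbf b$ encode the right view and the values of the $B_s$. A NAND circuit $C(\mathbf a,\mathbf b)$ of polylogarithmic size, constructible from $N$, recovers the messages and verifies all checks and the last claim. It outputs $0$ exactly at the doomed positions.

*Second phase.* We use a version of the quadratic test of Arora et al. (1998). Fix an odd prime $q\ge2/\theta$. Messages now have $K_h=q$ and are read modulo $q$. One entry per round, they specify a vector $z$ and a symmetric matrix $Z$ over $\mathbb F_q$, both indexed by the wires of $C$. The strategy sends the true wire values $z$ and $Z=zz^{\mathsf T}$.

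Consider the following affine equations $E_\nu(z,Z)=0$. Each input wire equals the corresponding bit of $\mathbf a$ or $\mathbf b$. A gate with inputs $f,f'$ and output $f''$ satisfies $z_{f''}=1-Z_{ff'}$. The output wire equals $1$.

Only the last round of the phase has a challenge. It is a pair of vectors $\tau,\tau'$ over $\mathbb F_q$, indexed by wires and equations respectively. Put
$$\varphi=\tau^{\mathsf T}z,\qquad \psi=\tau^{\mathsf T}Z\tau+\sum_\nu\tau'_\nu E_\nu(z,Z).$$
If $C(\mathbf a,\mathbf b)=1$, the strategy always achieves $\psi=\varphi^2$.

Suppose instead that $C(\mathbf a,\mathbf b)=0$. For any $z$ and $Z$, the expression $\psi-\varphi^2$ is a polynomial of degree at most $2$ in $\tau,\tau'$. If it were identically zero, all the equations would hold and, since $q$ is odd, $Z$ would equal $zz^{\mathsf T}$. Then $z$ would be an accepting evaluation of $C$. So the polynomial is nonzero, and vanishes for at most a fraction $2/q\le\theta$ of the challenges.

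Positions inherit their status until the last round of this phase. From then on, a position is doomed exactly when $\psi\ne\varphi^2$. This contributes error at most $\theta$, and later rounds contribute none.

Given the challenge, $(\varphi,\psi)$ is a linear function of the messages $j_h-i_h$ and the bits of $\mathbf a$ and $\mathbf b$, plus a constant. We may therefore write
$$(\varphi,\psi)=b^*-a^*,$$
where $a^*\in\mathbb F_q^2$ is computed from $M$ and the left view, and $b^*\in\mathbb F_q^2$ from $w$ and the right view.

*Third phase.* Index the unit vectors $e_s$ of $\mathbb Z^q$ by $s\in\mathbb F_q$, and define a homomorphism
$$f:\mathbb Z^q\to\mathbb Z\times\mathbb F_q^2,\qquad f(e_s)=(1,s,s^2).$$
It is onto, because its image contains $(1,0,0)$, $(0,1,1)$ and $(0,-1,1)$. Fix a basis $g_1,\dots,g_{q-1}$ of its kernel. For every $a^*$ and $b^*$, fix preimages $\hat a$ of $(0,a^*)$ and $\hat b$ of $(1,b^*)$.

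If $\psi=\varphi^2$, then $e_\varphi-\hat b+\hat a$ is in the kernel, and so equals $\sum_tc_tg_t$ for some integers $c_t$. There are finitely many cases, so all these coefficients satisfy $|c_t|\le H$ for a constant integer $H\ge1$.

The phase has $q-1$ rounds, with message bound $2H$ and no challenges. In its $t$th round the strategy sends $c_t+H$. Writing $i_t,j_t$ for the indices in that round, put
$$y=\hat a+\sum_ti_tg_t,\qquad y'=\hat b+\sum_t(j_t-H)g_t.$$
The vector $y$ is determined by $M$ and the left view, and its coordinates sum to $0$. The vector $y'$ is determined by $w$ and the right view, and its coordinates sum to $1$.

If $M$ accepts and the strategy is followed, then $y'-y=e_\varphi$. At a doomed position, $f(y'-y)=(1,\varphi,\psi)$ with $\psi\ne\varphi^2$, whatever the messages. Thus $y'-y$ is none of the $e_s$. Being an integer vector with sum $1$, it has a negative coordinate, and so
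$$\sum_s\min(y_s,y'_s)\le-1.\tag{4}$$

All coordinates are bounded in absolute value by some integer $B$ that is polylogarithmic in $N$. Write $\lambda=\lambda_1/\lambda_2$ with positive integers $\lambda_1,\lambda_2$. Put $Q=(\lambda_1\lambda_2)^B$ and $V=Q^q$, and define the Cartesian product
$$\operatorname{Box}(y)=\prod_{s\in\mathbb F_q}\big[\,Q\lambda^{y_s}\big].$$
The left string lists the points of $\operatorname{Box}(y)$ in lexicographic order, each point being one symbol. The right string lists the points of $\operatorname{Box}(y')$ in the same way. Their lengths are $V$ and $\lambda V$, and their $\operatorname{lcs}$ is
$$|\operatorname{Box}(y)\cap\operatorname{Box}(y')|=V\lambda^{\sum_s\min(y_s,y'_s)}.$$
This equals $V$ when $y'-y=e_\varphi$, which proves completeness. By (4), it is at most $V/\lambda$ at doomed positions, which proves soundness.

Finally, there are polylogarithmically many rounds, and each index, challenge and box point has polylogarithmically many bits. The multilinear extensions can be evaluated in time polynomial in $N$. The size and time bounds follow. ■

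We now prove Theorem 8.

**Proof** Form $U$ and $X$ from the game of Lemma 10. Their lengths, the size of their tagged alphabet and the time to write them are all quasi-polynomial in $N$. Encode both by Lemma 2 to obtain $u(M)$ and $x(w)$. By Lemma 9, $\lambda\le n/L\le\lambda e^\theta$.

If $M$ accepts $w$, then $u(M)\sqsubseteq x(w)$, and their similarity is $\sqrt{L/n}\ge(\lambda e^\theta)^{-1/2}$. If $M$ rejects $w$, then Lemmas 2, 9 and 10 give
$$\operatorname{sim}(u(M),x(w))\le\lambda^{-1/2}\Big(\frac1\lambda+8\theta+\theta(1+\lambda e^\theta)\Big).$$
Since $\lambda^{-1/2}>\alpha$ and $\lambda^{-3/2}<\beta$, a sufficiently small $\theta$ yields both required bounds. In the rejecting case containment is impossible, since it would give similarity $\sqrt{L/n}\ge\alpha>\beta$. ■

### 4.3 Example of the Boxes

Take $\lambda=2$ and $Q=2$, in three dimensions.

| String | Vector | Box | Length |
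|---|---|---|---|
| $u$ | $(0,0,0)$ | $[2]\times[2]\times[2]$ | 8 |
| $x$ | $(1,0,0)$ | $[4]\times[2]\times[2]$ | 16 |
| $u'$ | $(1,-1,0)$ | $[4]\times[1]\times[2]$ | 8 |
| $x'$ | $(1,-1,1)$ | $[4]\times[1]\times[4]$ | 16 |

We have $u\sqsubseteq x$, $u'\sqsubseteq x$ and $u'\sqsubseteq x'$, each with similarity $\alpha=2^{-1/2}$. The boxes of $u$ and $x'$ share four points, so $\operatorname{sim}(u,x')=4/\sqrt{128}=\alpha^3$.

## 5. Limitations on PAC Learning Above the Threshold

Fix $0<\alpha^3<\beta<\alpha<1$ and the alphabet of Theorem 8. Let $\mathcal P$ be the problem of PAC learning one ideal $\text{Ш}(u)$ under distributions on $\Sigma^n$ that are $(\alpha,\beta)$-separated by $u$. The first result concerns running time.

**Theorem 11** *Problem $\mathcal P$ has a quasi-polynomial time algorithm if and only if DFAs are PAC learnable in quasi-polynomial time. Such an algorithm would give randomized quasi-polynomial time algorithms for inverting RSA, factoring Blum integers and deciding quadratic residuosity.*

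**Proof** Given examples labeled by a binary DFA $M$, replace each word $w$ by $x(w)$. By Theorem 8, the resulting distribution is an instance of $\mathcal P$ with generator $u(M)$. A hypothesis $h$ for it gives a hypothesis $w\mapsto h(x(w))$ with the same error. Quasi-polynomial bounds are closed under composition, and DFAs over larger alphabets reduce to binary ones by encoding letters.

Conversely, $\text{Ш}(u)$ is accepted by a DFA with $|u|+1$ states. The last assertion follows from the polynomial time reductions of these three problems to DFA learning (Kearns and Valiant, 1994). ■

The second result needs no complexity assumption. It contrasts with the length-independent sample size of Theorem 6.

**Theorem 12** *There is a constant $c'>0$ such that, for infinitely many $n$, every algorithm for $\mathcal P$ with $\varepsilon=\delta=1/100$ needs $\Omega\big(2^{(\log n)^{c'}}\big)$ examples.*

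**Proof** DFAs with $N$ states realize every labeling of the binary words of length $\lfloor\log_2N\rfloor-2$. By Theorem 8, every labeling of the images of these $\Omega(N)$ words is realized by a shuffle ideal whose generator separates them. The standard lower bound for a shattered set (Kearns and Vazirani, 1994) gives $\Omega(N)$ examples. Since $n\le2^{(\log N)^c}$, we may take $c'=1/c$. ■

## 6. Discussion

The curve $\beta=\alpha^3$ governs both the sample size and the running time needed to learn shuffle ideals with a margin. Below it, any number of generators can be handled in polynomial time, with no further assumption on the distribution. Above it, one generator can simulate an arbitrary automaton.

Several questions remain. We do not settle the case $\beta=\alpha^3$. The alphabet in Theorem 8 depends on $\alpha$ and $\beta$, and the threshold for a prescribed small alphabet may be higher. Our learner is improper and does not recover the generators. Finally, our reduction is quasi-polynomial, so the question of Angluin et al. (2013) about equivalence with DFAs remains open for polynomial time reductions, even without a margin.

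## References

S. Aaronson and A. Wigderson. Algebrization: A new barrier in complexity theory. *ACM Transactions on Computation Theory*, 1(1), 2009.

A. Abboud and A. Rubinstein. Fast and deterministic constant factor approximation algorithms for LCS imply new circuit lower bounds. In *ITCS*, 2018.

A. Andoni, R. Krauthgamer, and K. Onak. Polylogarithmic approximation for edit distance and the asymmetric query complexity. In *FOCS*, 2010.

D. Angluin, J. Aspnes, S. Eisenstat, and A. Kontorovich. On the learnability of shuffle ideals. *Journal of Machine Learning Research*, 14:1513–1531, 2013.

S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3), 1998.

M.-F. Balcan, A. Blum, and N. Srebro. A theory of learning with similarity functions. *Machine Learning*, 72, 2008.

G. R. Blakley and P. Roy. A Hölder type inequality for symmetric matrices with nonnegative entries. *Proceedings of the American Mathematical Society*, 16, 1965.

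R. Canetti, Y. Chen, J. Holmgren, A. Lombardi, G. N. Rothblum, R. D. Rothblum, and D. Wichs. Fiat–Shamir: From practice to theory. In *STOC*, 2019.

D. Chen. Learning shuffle ideals under restricted distributions. In *NIPS*, 2014.

L. Chen, S. Goldwasser, K. Lyu, G. N. Rothblum, and A. Rubinstein. Fine-grained complexity meets IP = PSPACE. In *SODA*, 2019.

I. Csiszár, J. Körner, L. Lovász, K. Marton, and G. Simonyi. Entropy splitting for antiblocking corners and perfect graphs. *Combinatorica*, 10(1), 1990.

M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 3, 1956.

S. Goldwasser, Y. T. Kalai, and G. N. Rothblum. Delegating computation: Interactive proofs for muggles. *Journal of the ACM*, 62(4), 2015.

G. Higman. Ordering by divisibility in abstract algebras. *Proceedings of the London Mathematical Society* (3), 2, 1952.

M. Kearns and L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *Journal of the ACM*, 41(1), 1994.

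M. Kearns and U. Vazirani. *An Introduction to Computational Learning Theory*. MIT Press, 1994.

S. Khot and A. Naor. Nonembeddability theorems via Fourier analysis. *Mathematische Annalen*, 334, 2006.

L. Kontorovich, C. Cortes, and M. Mohri. Kernel methods for learning languages. *Theoretical Computer Science*, 405(3), 2008.

N. Littlestone and M. Warmuth. Relating data compression and learnability. Technical report, University of California, Santa Cruz, 1986.

M. Lohrey. Compressed subsequence checking is PSPACE-complete. arXiv:2609.14490, 2026.

C. Lund, L. Fortnow, H. Karloff, and N. Nisan. Algebraic methods for interactive proof systems. *Journal of the ACM*, 39(4), 1992.

S. M. Mousawi, P. San Pietro, and S. Zilles. Learning shuffle ideals with membership queries and contrastive examples. arXiv:2609.32820, 2026.

R. E. Schapire. The strength of weak learnability. *Machine Learning*, 5(2), 1990.

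L. J. Schulman and D. Zuckerman. Asymptotically good codes correcting insertions, deletions, and transpositions. *IEEE Transactions on Information Theory*, 45(7), 1999.

I. Simon. Piecewise testable events. In *2nd GI Conference on Automata Theory and Formal Languages*, 1975.
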